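# Globally Optimal Steering of Invertible Linear Systems to Mixture Moments Under Noise Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies minimum quadratic cost steering of a discrete-time linear system to a mixture whose components have prescribed weights, means, and covariances, when each disturbance is seen before the input is chosen. The existing synthesis optimizes over randomized, pairwise affine policies, and its exactness guarantee requires the hidden mixture label of the disturbance. We optimize over all causal policies. We assume invertible state matrices, an initial density, independent disturbances, finite second moments, and a target in the relative interior of the attainable set. The optimal input then exists, is unique and deterministic, uses no disturbance label, and is determined by a finite-dimensional concave program. This holds for every deadline by which the terminal component must be chosen, including no deadline. Under a strict feasibility condition, lossless semi-definite programs approach the optimum for the earliest deadline, and the pairwise synthesis is strictly sub-optimal whenever it splits an initial component between different targets. For controllable systems and sufficiently early deadlines, explicit matrix inequalities decide feasibility. Without a deadline, deciding it is NP-hard.

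## I. Introduction

This letter concerns a linear time-varying system that must end in a multi-modal distribution while a sensor previews the current disturbance. Sivaramakrishnan, Pilipovsky, and Phillips [1] posed this problem for Gaussian mixture model (GMM) initial states and disturbances. As in their work, the weight, mean, and covariance of each terminal component are prescribed, and its shape is free.

For one terminal component and no preview, the problem is covariance steering, for which a lossless semi-definite program (SDP) [2] and the reachable set [3] are known. For GMM endpoints, [4] and [5] steer every initial component to every terminal one and mix the resulting laws through a linear program. They treat noiseless and Gaussian-noise systems, where the shapes are matched as well. The closest result is [1, Prop. 1], which extends this pairwise construction to previewed GMM noise. Its policies are affine and indexed by the latent disturbance label, and optimality is shown within that class. The label has to be estimated, which perturbs the terminal moments [1, Prop. 2]. To our knowledge, the optimum over all causal policies has not been determined.

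*Our main contribution is the solution of this problem over all causal policies, for invertible dynamics and relatively interior targets: the optimal input is a unique deterministic feedback that matches every component's moments exactly and needs no disturbance label (Proposition 1).* Under a strict feasibility condition implied by the hypotheses of [1], we also give a single SDP that costs no more than the pairwise synthesis, and conditions under which that synthesis is strictly sub-optimal (Propositions 2 and 3). Finally, for early deadlines we replace the necessary reachability condition of [1] by an exact one, and we prove that reachability without a deadline is NP-hard (Propositions 4 and 5).

Several tools come from earlier work. Riccati recursions with preview appear in [6], duality for expectation constraints in [7], and homogeneous coordinates in [1]. Assigning each point to the smallest of finitely many potentials is the method of semi-discrete transport [8]. Lemma 2 adapts the uniqueness and absolute continuity arguments of optimal transport [9], [10]. Proposition 4 adapts [3, Thm. 3].

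## II. Preliminaries and Problem Formulation

### A. Notation

We write $[N]=\{1,\dots,N\}$ and $\mathbb Z_{a:b}=\{a,\dots,b\}$. Random vectors are bold, $|\cdot|$ is the Euclidean or Frobenius norm, and $\dagger$ is the pseudo-inverse. For $x\in\mathbb R^n$, let $\hat x=[x^\top\ 1]^\top$, and let $e$ be the last unit vector of $\mathbb R^{n+1}$. For tuples of symmetric matrices, $\langle\Lambda,S\rangle=\sum_j\operatorname{tr}(\Lambda_jS_j)$. The constant $c>0$ may change between occurrences.

A finite function $f$ is *semiconcave* if $f-\beta|\cdot|^2$ is concave for some $\beta>0$. Such a function is continuous and differentiable almost everywhere.

### B. Problem Statement

For $k\in\mathbb Z_{0:T-1}$, the system is

$$\mathbf x_{k+1}=\mathbf y_k+B_k\mathbf u_k,\qquad \mathbf y_k:=A_k\mathbf x_k+G_k\mathbf w_k, \tag{1}$$

with $\mathbf x_k\in\mathbb R^n$ and $\mathbf u_k\in\mathbb R^m$. Preview makes $\mathbf y_k$ known when $\mathbf u_k$ is chosen. If $\mathbf w_k$ is a mixture, $J_k\in[M_k]$ is its latent label, and otherwise $J_k$ is constant. GMM components have positive definite covariances. The controller may randomize through a seed $\rho=(\rho_1,\rho_2)$, uniform on $[0,1]^2$. Either coordinate can be split into further independent seeds.

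**Assumption 1.** The variables $\rho,\mathbf x_0,(J_0,\mathbf w_0),\dots,(J_{T-1},\mathbf w_{T-1})$ are independent. The vectors $\mathbf x_0$ and $\mathbf w_k$ have finite second moments, and $\mathbf x_0$ has a density.

**Assumption 2.** Every $A_k$ is invertible.

Both assumptions hold in [1]. Let $\mathcal F_k=\sigma(\rho,\mathbf x_0,J_{0:k-1},\mathbf w_{0:k-1})$.

**Definition 1.** For a deadline $\tau\in\mathbb Z_{0:T}$, a *$\tau$-policy* $\pi$ consists of square-integrable, $\mathcal F_{k+1}$-measurable inputs $\mathbf u_k$ and an $\mathcal F_\tau$-measurable *destination* $D\in[N_f]$.

Policies may therefore be nonlinear, randomized, and history dependent, and they may read the true labels. With $\ell_k(x)=(x-x_{d,k})^\top Q_k(x-x_{d,k})=:\hat x^\top\hat Q_k\hat x$, $Q_k\succeq0$, and $R_k\succ0$, the cost is

$$C(\pi)=\sum_{k=0}^{T-1}\mathbb E\big[\ell_k(\mathbf x_k)+\mathbf u_k^\top R_k\mathbf u_k\big].$$

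Given positive weights $\alpha_j^f$ summing to one, means $\mu_j^f$, and covariances $\Sigma_j^f$, set

$$S_j(\pi)=\mathbb E\big[1_{\{D=j\}}\hat{\mathbf x}_T\hat{\mathbf x}_T^\top\big],\qquad S_j^f=\alpha_j^f\begin{bmatrix}\Sigma_j^f+\mu_j^f\mu_j^{f\top}&\mu_j^f\\ \mu_j^{f\top}&1\end{bmatrix}.$$

**Problem 1.** Minimize $C(\pi)$ over $\tau$-policies subject to $S(\pi)=S^f$. Denote the infimum by $C_\tau^\star$.

The case $\tau=T$ has no deadline. It asks only that $\mathbf x_T\sim\sum_j\alpha_j^fp_j$ for some laws $p_j$ with moments $(\mu_j^f,\Sigma_j^f)$, since $D$ can then be sampled from its posterior given $\mathbf x_T$.

Let $\mathcal S_\tau$ be the set of all $S(\pi)$ attained by $\tau$-policies. It lies in the hyperplane $\sum_je^\top S_je=1$. Choosing between two policies with $\rho_2$ averages their costs and moments. Hence $\mathcal S_\tau$ is convex, and the infimal cost is a convex function of the target.

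A $0$-policy is *blind* if $D$ is a function of $\rho_2$ alone. The target is *regular* if blind policies attain a neighborhood of $S^f$ in the hyperplane. A regular target is in the relative interior of every $\mathcal S_\tau$. Section IV gives an explicit sufficient condition for regularity and shows that the hypotheses of [1] imply it.

## III. Optimal Control Law Under Previewed Process Noise

### A. Control Law Synthesis

Assumptions 1 and 2 hold throughout this section. For symmetric multipliers $\Lambda=(\Lambda_j)_{j\in[N_f]}$ of order $n+1$, define

$$\mathcal L(\pi,\Lambda)=C(\pi)+\langle\Lambda,S(\pi)-S^f\rangle.$$

Once the destination is fixed, minimizing $\mathcal L$ is a possibly indefinite linear-quadratic problem. Let

$$\hat A_k=\begin{bmatrix}A_k&G_k\mathbb E\mathbf w_k\\0&1\end{bmatrix},\quad \hat B_k=\begin{bmatrix}B_k\\0\end{bmatrix},\quad \hat\Sigma_k=\begin{bmatrix}\operatorname{Cov}(G_k\mathbf w_k)&0\\0&0\end{bmatrix}.$$

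Starting from $P_{j,T}=\Lambda_j$, compute

$$\begin{aligned}
H_{j,k}&=R_k+\hat B_k^\top P_{j,k+1}\hat B_k,\qquad K_{j,k}=-H_{j,k}^{-1}\hat B_k^\top P_{j,k+1},\\
\Pi_{j,k}&=P_{j,k+1}-K_{j,k}^\top H_{j,k}K_{j,k},\\
P_{j,k}&=\hat Q_k+\hat A_k^\top\Pi_{j,k}\hat A_k+\operatorname{tr}(\Pi_{j,k}\hat\Sigma_k)\,ee^\top .
\end{aligned}\tag{2}$$

Let $\Theta$ be the open set of $\Lambda$ for which every $H_{j,k}\succ0$. The quadratics $V_{j,k}(x)=\hat x^\top P_{j,k}\hat x$ and $W_{j,k}(y)=\hat y^\top\Pi_{j,k}\hat y$ satisfy

$$\begin{aligned}
u^\top R_ku+V_{j,k+1}(y+B_ku)&=W_{j,k}(y)+(u-K_{j,k}\hat y)^\top H_{j,k}(u-K_{j,k}\hat y),\\
V_{j,k}(x)&=\ell_k(x)+\mathbb E\,W_{j,k}(A_kx+G_k\mathbf w_k).
\end{aligned}\tag{3}$$

**Lemma 1.** *(a) If $\Lambda\notin\Theta$, then $\mathcal L(\cdot,\Lambda)$ is unbounded below over policies with constant destination.*

*(b) If $\Lambda\in\Theta$ and either $V_{j,k}=V_{j',k}$ or $W_{j,k}=W_{j',k}$ for some $k$, then $\Lambda_j=\Lambda_{j'}$.*

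*Proof.* (a) Choose $j$ for which positivity fails, and let $k$ be the largest index with $H_{j,k}\not\succ0$. Take $D=j$, zero inputs before $k$, and $\mathbf u_t=K_{j,t}\hat{\mathbf y}_t$ after $k$. By (3),

$$\mathcal L=\text{const}+\mathbb E\big[\mathbf u_k^\top H_{j,k}\mathbf u_k+2\mathbf u_k^\top\hat B_k^\top P_{j,k+1}\hat{\mathbf y}_k\big].$$

If $v^\top H_{j,k}v<0$ for some $v$, take $\mathbf u_k=sv$ with $s\to\infty$.

Otherwise $H_{j,k}v=0$ for some $v\ne0$. The affine function $h(y)=v^\top\hat B_k^\top P_{j,k+1}\hat y$ is nonconstant, since its derivative along $B_kv$ is $-v^\top R_kv$. By Assumptions 1 and 2, $\mathbf y_k$ has a density. Thus $\mathbf u_k=-sh(\mathbf y_k)v$ gives $\mathcal L=\text{const}-2s\,\mathbb Eh(\mathbf y_k)^2\to-\infty$.

(b) We invert (2), omitting $j$. Since $e^\top\hat A_k=e^\top$,

$$\hat A_k^{-\top}(P_k-\hat Q_k)\hat A_k^{-1}=\Pi_k+\operatorname{tr}(\Pi_k\hat\Sigma_k)ee^\top.$$

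Because $e^\top\hat\Sigma_ke=0$, taking the trace against $\hat\Sigma_k$ recovers $\operatorname{tr}(\Pi_k\hat\Sigma_k)$. So $P_k$ determines $\Pi_k$.

With $E=\hat B_kR_k^{-1}\hat B_k^\top$, we have $\det(I+P_{k+1}E)=\det H_k/\det R_k\neq0$. The Woodbury identity gives $\Pi_k=(I+P_{k+1}E)^{-1}P_{k+1}$. Hence $I-\Pi_kE=(I+P_{k+1}E)^{-1}$ and $P_{k+1}=(I-\Pi_kE)^{-1}\Pi_k$. ∎

Before the deadline the destination is still open, and the value functions need not be quadratic. For $\Lambda\in\Theta$, set $V_\tau=\min_jV_{j,\tau}$ and, for $k<\tau$,

$$\begin{aligned}
W_k(y)&=\inf_u\big\{u^\top R_ku+V_{k+1}(y+B_ku)\big\},\\
V_k(x)&=\ell_k(x)+\mathbb E\,W_k(A_kx+G_k\mathbf w_k).
\end{aligned}\tag{4}$$

Let $\Delta_k(y,u)=u^\top R_ku+V_{k+1}(y+B_ku)-W_k(y)\geq0$. The minimization in (4) is non-convex. The next lemma shows that its minimizer is nevertheless unique almost everywhere, and that the closed loop preserves densities.

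**Lemma 2.** *Let $\Lambda\in\Theta$ and $k<\tau$.*

*(a) The functions $V_k$ and $W_k$ are semiconcave with at most quadratic growth, the infimum in (4) is attained, and*

$$|u|^2\le c\big(1+|y|^2+\Delta_k(y,u)\big). \tag{5}$$

*(b) Wherever $W_k$ is differentiable, the minimizer is unique and equals $\kappa_k(y):=-\tfrac12R_k^{-1}B_k^\top\nabla W_k(y)$.*

*(c) If $\mathbf y$ has a density, so does $\mathbf y+B_k\kappa_k(\mathbf y)$.*

*Proof.* (a) We show by backward induction that $V_k$ is semiconcave and

$$0\le\min_jV_{j,k}(x)-V_k(x)\le c(1+|x|). \tag{6}$$

Both statements hold at $\tau$. Assume them at $k+1$. Given $(y,u)$, let $j$ minimize $V_{j,k+1}(y+B_ku)$ and put $v=u-K_{j,k}\hat y$. By (3) and (6),

$$\begin{aligned}
u^\top R_ku+V_{k+1}(y+B_ku)&\ge W_{j,k}(y)+v^\top H_{j,k}v-c(1+|y|+|v|)\\
&\ge\min_{j'}W_{j',k}(y)+\tfrac12v^\top H_{j,k}v-c(1+|y|).
\end{aligned}$$

Also $W_k\le\min_jW_{j,k}$, because $V_{k+1}\le V_{j,k+1}$ for every $j$. Together these give attainment, the bound (5), and $0\le\min_jW_{j,k}(y)-W_k(y)\le c(1+|y|)$.

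The polynomial $\ell_k(x)+W_{j,k}(A_kx+G_kw)-V_{j,k}(x)$ has no term quadratic in $x$. Its modulus is therefore at most $c(1+|x|)(1+|w|^2)$. Minimizing over $j$ and taking expectations gives (6) at $k$.

Finally, semiconcavity with a common constant is preserved by infima and expectations when these are finite. Semiconcavity is also preserved by affine substitutions and by adding quadratics. Hence $W_k$ and $V_k$ are semiconcave.

(b) If $u$ is a minimizer at $y$, then for every $v$,

$$W_k(y+B_kv)-W_k(y)\le(u-v)^\top R_k(u-v)-u^\top R_ku,$$

with equality at $v=0$. Differentiating there gives $B_k^\top\nabla W_k(y)=-2R_ku$.

(c) Drop the index on $B_k$, $R_k$, and $\kappa_k$. On the Borel set where $W_k$ is differentiable, let $\Gamma(y)=y+B\kappa(y)$. This map preserves each coset of $\operatorname{range}B$. The matrix $B$ maps $\mathcal U=\operatorname{range}(R^{-1}B^\top)$ bijectively onto $\operatorname{range}B$, and $\kappa$ takes values in $\mathcal U$.

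Take two points $y$ and $y'=y+Ba$ in the domain of $\Gamma$, with $a\in\mathcal U$. Put

$$\varphi(z)=z^\top Rz+V_{k+1}(y+Bz),\quad b=\kappa(y),\quad b'=a+\kappa(y'),\quad q=2Ra.$$

Then $b$ minimizes $\varphi$, and $b'$ minimizes $\varphi(z)-q^\top z$. The function $\varphi$ has a semiconcavity constant $\beta$ independent of $y$, so $\varphi(b+h)+\varphi(b-h)\le2\varphi(b)+2\beta|h|^2$. Consequently, for all $z$,

$$\varphi(b)+q^\top(z-b')\le\varphi(b')+q^\top(z-b')\le\varphi(z)\le\varphi(b)+2\beta|z-b|^2.$$

Taking $z=b'+q/(8\beta)$ gives

$$\frac{|q|^2}{8\beta}\le4\beta|b'-b|^2+\frac{|q|^2}{16\beta},$$

so $|q|\le8\beta|b'-b|$. Since $\Gamma(y')-\Gamma(y)=B(b'-b)$ and $b'-b\in\mathcal U$, we obtain $|y'-y|\le c|\Gamma(y')-\Gamma(y)|$.

Thus $\Gamma$ has a Lipschitz inverse on each coset, and preimages of null subsets of that coset are null. By Fubini's theorem, preimages of Borel null subsets of $\mathbb R^n$ are null. ∎

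The control law associated with $\Lambda\in\Theta$ is

$$\mathbf u_k=\begin{cases}\kappa_k(\mathbf y_k),&k<\tau,\\ K_{j^\star,k}\,\hat{\mathbf y}_k,&k\ge\tau,\end{cases}\qquad j^\star\in\mathcal J:=\arg\min_jV_{j,\tau}(\mathbf x_\tau). \tag{7}$$

If $\mathbf x_k$ has a density, then so does $\mathbf y_k$, by Assumptions 1 and 2. Lemma 2(c) therefore shows that $\mathbf x_0,\mathbf y_0,\mathbf x_1,\dots,\mathbf x_\tau$ all have densities. So (7) is defined almost surely, and it is square integrable by (5).

Distinct quadratics agree only on a null set. By Lemma 1(b), all indices in $\mathcal J$ almost surely share one multiplier, and hence the same gains. The choice of $j^\star$ thus does not affect the input. Let $\pi_\Lambda$ denote (7) with $D=\min\mathcal J$.

For an arbitrary $\tau$-policy, define the nonnegative residuals $\delta=V_{D,\tau}(\mathbf x_\tau)-V_\tau(\mathbf x_\tau)$ and

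$$\Delta_k=\begin{cases}\Delta_k(\mathbf y_k,\mathbf u_k),&k<\tau,\\(\mathbf u_k-K_{D,k}\hat{\mathbf y}_k)^\top H_{D,k}(\mathbf u_k-K_{D,k}\hat{\mathbf y}_k),&k\ge\tau.\end{cases}$$

The bound (5) also holds for $k\ge\tau$. The disturbance $\mathbf w_k$ is independent of $\mathcal F_k$, and $D$ is $\mathcal F_k$-measurable for $k\ge\tau$. Telescoping (3) and (4) therefore yields

$$\mathcal L(\pi,\Lambda)=g_\tau(\Lambda)+\mathbb E\Big[\delta+\sum_{k=0}^{T-1}\Delta_k\Big],\qquad g_\tau(\Lambda):=\mathbb EV_0(\mathbf x_0)-\langle\Lambda,S^f\rangle. \tag{8}$$

All residuals vanish for $\pi_\Lambda$. Hence $\inf_\pi\mathcal L(\pi,\Lambda)$ equals $g_\tau(\Lambda)$ on $\Theta$, and it is $-\infty$ elsewhere by Lemma 1(a). An infimum of affine functions is concave, so $\Theta$ is convex and $g_\tau$ is concave. We can now state the main result.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\tau\in\mathbb Z_{0:T}$, and let $S^f$ lie in the relative interior of $\mathcal S_\tau$.*

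*(a) $C_\tau^\star=\max_{\Lambda\in\Theta}g_\tau(\Lambda)$, and the maximum is attained.*

*(b) For every maximizer $\Lambda$, the input (7), together with a suitable destination $D\in\mathcal J$, meets $S(\pi)=S^f$ exactly and has cost $C_\tau^\star$.*

*(c) Every optimal $\tau$-policy has this input almost surely.*

*In particular, the optimal input uses neither the seed nor the labels $J_k$. For $\tau=T$, it is a memoryless function of $A_k\mathbf x_k+G_k\mathbf w_k$.*

*Proof.* (a) The infimal cost is a finite convex function on $\mathcal S_\tau$. It has a subgradient $-\Lambda$ at the relatively interior point $S^f$ [11, Thm. 23.4]. This means $\mathcal L(\pi,\Lambda)\ge C_\tau^\star$ for all $\pi$. By Lemma 1(a), $\Lambda\in\Theta$, and then $g_\tau(\Lambda)\ge C_\tau^\star$. Evaluating $\mathcal L$ at feasible policies shows that $g_\tau\le C_\tau^\star$ everywhere.

(b) Fix a maximizer, and mark the trajectory of (7) with a star. Let $\pi^r$ be feasible policies with $C(\pi^r)\to C_\tau^\star$. By (8), their residuals tend to zero in $L^1$. We pass to a subsequence along which they also do so almost surely.

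We claim that $\mathbf x_k^r\to\mathbf x_k^\star$ and $\mathbf u_k^r\to\mathbf u_k^\star$, almost surely and in $L^2$. The initial states coincide. Suppose the claim holds for $\mathbf x_k^r$, and hence for $\mathbf y_k^r$.

If $k<\tau$, then (5) shows that $\mathbf u_k^r$ is almost surely bounded. By continuity of $\Delta_k$, each of its limit points is a minimizer in (4) at $\mathbf y_k^\star$. Since $\mathbf y_k^\star$ has a density, Lemma 2(b) identifies this limit as $\mathbf u_k^\star$.

If $k\ge\tau$, then $\delta^r\to0$ and $\mathbf x_\tau^r\to\mathbf x_\tau^\star$ imply that, almost surely, $D^r\in\mathcal J$ for all large $r$. For these $r$ the gains equal $K_{j^\star,k}$, so $\Delta_k^r\to0$ gives $\mathbf u_k^r\to\mathbf u_k^\star$.

In both cases, (5) makes $|\mathbf u_k^r|^2$ uniformly integrable. The convergence therefore holds in $L^2$, and (1) completes the induction. In particular, $\mathbf u^\star$ has cost $C_\tau^\star$.

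It remains to construct the destination. Along a further subsequence, $1_{\{D^r=j\}}$ converges weak-$*$ in $L^\infty(\mathcal F_\tau)$ to some $\phi_j\ge0$. These limits sum to one, and $\phi_j=0$ where $j\notin\mathcal J$. Since $\hat{\mathbf x}_T^r\hat{\mathbf x}_T^{r\top}$ converges in $L^1$,

$$\mathbb E\big[\phi_j\,\hat{\mathbf x}_T^\star\hat{\mathbf x}_T^{\star\top}\big]=S_j^f.$$

Under (7), $\mathbb E[\hat{\mathbf x}_T^\star\hat{\mathbf x}_T^{\star\top}\mid\mathcal F_\tau]$ is a function of $\mathbf x_\tau^\star$. We may thus replace $\phi_j$ by $\gamma_j=\mathbb E[\phi_j\mid\mathbf x_\tau^\star]$. Draw $D=j$ with probability $\gamma_j$ using the seed, on which $\mathbf u^\star$ does not depend. Then $D\in\mathcal J$ and $S(\pi)=S^f$.

(c) Apply the convergence claim to the constant sequence formed by an optimal policy. ∎

The program in (a) has $N_f(n+1)(n+2)/2$ variables, whatever the horizon and the numbers of initial and disturbance components. For $\tau=0$, the law is explicit: select the smallest of the quadratics $V_{j,0}(\mathbf x_0)$ and apply the corresponding gains (2). For $\tau=1$, use $W_{j,0}(\mathbf y_0)$ instead, since $W_0=\min_jW_{j,0}$. Later deadlines require the recursion (4) on $\mathbb R^n$.

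### B. A Single SDP and Pairwise Sub-optimality

We next give a finite convex synthesis for $\tau=0$. A *cell variable* $\chi\in[L]$ is a function of $(\mathbf x_0,\rho_1)$ that takes each value with positive probability. One example is the initial GMM component, sampled from its posterior. A *$\chi$-policy* is a $0$-policy whose destination is a function of $(\chi,\rho_2)$.

Write $\bar X_{j,k}=\hat A_kX_{j,k}\hat A_k^\top+(e^\top X_{j,k}e)\hat\Sigma_k$, and consider

$$\begin{aligned}
C^\chi=\min_{\lambda\ge0,\,X,\,U,\,Y}\quad&\sum_{j,k}\operatorname{tr}(\hat Q_kX_{j,k})+\operatorname{tr}(R_kY_{j,k})\\
\text{s.t.}\quad&\textstyle\sum_j\lambda_{ij}=\mathbb P(\chi=i),\qquad X_{j,0}=\sum_i\lambda_{ij}\,\mathbb E[\hat{\mathbf x}_0\hat{\mathbf x}_0^\top\mid\chi=i],\\
&\Omega_{j,k}:=\begin{bmatrix}\bar X_{j,k}&U_{j,k}^\top\\U_{j,k}&Y_{j,k}\end{bmatrix}\succeq0,\\
&X_{j,k+1}=[I\ \ \hat B_k]\,\Omega_{j,k}\,[I\ \ \hat B_k]^\top,\qquad X_{j,T}=S_j^f,
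\end{aligned}\tag{9}$$

where $i\in[L]$, $j\in[N_f]$, and $k\in\mathbb Z_{0:T-1}$. This SDP has $N_fT$ matrix inequalities. The synthesis of [1] has $N_0N_f\sum_kM_k$ of the same order, where $N_0$ is the number of initial components.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let the target be regular.*

*(a) For every $\chi$, (9) has an optimum. Given any optimum, draw $D=j$ with probability $\lambda_{ij}/\mathbb P(\chi=i)$ when $\chi=i$, and apply*

$$\mathbf u_k=U_{D,k}\bar X_{D,k}^\dagger\hat{\mathbf y}_k. \tag{10}$$

*This policy meets $S(\pi)=S^f$ exactly, costs $C^\chi$, and is optimal among $\chi$-policies.*

*(b) For every integer $r\ge1$, there is a cell variable with at most $rN_f$ values such that $0\le C^\chi-C_0^\star\le c/\sqrt r$. The constant depends on the problem data but not on $r$.*

*Proof.* (a) A feasible $\chi$-policy gives a feasible point of (9) with the same cost. Take $\lambda_{ij}=\mathbb P(\chi=i,D=j)$, and let $X_{j,k}$ and $\Omega_{j,k}$ be the second moments of $1_{\{D=j\}}\hat{\mathbf x}_k$ and $1_{\{D=j\}}(\hat{\mathbf y}_k,\mathbf u_k)$.

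Conversely, as in [2], a feasible point is realized by adding fresh zero-mean noise to (10). Given $D=j$, its covariance is $(Y_{j,k}-U_{j,k}\bar X_{j,k}^\dagger U_{j,k}^\top)/\alpha_j^f$. Thus (9) is Problem 1 restricted to $\chi$-policies.

It is feasible by regularity. A bound on its objective bounds the $Y_{j,k}$, and then $X_{j,k}$ and $U_{j,k}$ by forward induction. So an optimum exists.

The $\chi$-policies are closed under mixing and include the blind policies. The proof of Proposition 1(a) therefore gives $\Lambda^\chi\in\Theta$ such that the infimum of $\mathcal L(\cdot,\Lambda^\chi)$ over $\chi$-policies is $C^\chi$. The policy realizing an optimum of (9) attains this infimum. In (8) with $\tau=0$, the $\Delta_k$ can all be made zero without changing $D$, so they vanish for this policy. Its input is then a function of $(D,\mathbf y_k)$, and the added noise is zero.

(b) Let $g^{\rm b}(\Lambda)$ be the infimum of $\mathcal L(\cdot,\Lambda)$ over blind policies, and set

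$$\mathcal K=\Big\{\Lambda:\ g^{\rm b}(\Lambda)\ge0,\ \textstyle\sum_je^\top\Lambda_je=0\Big\}.$$

This set is closed and convex, contains $0$, and lies in $\Theta$ by Lemma 1(a). By regularity and convexity, the infimal blind cost is at most $c$ on a closed ball of some radius $\varepsilon$ about $S^f$ in the hyperplane. For nonzero $\Lambda\in\mathcal K$, the target $S^f-\varepsilon\Lambda/|\Lambda|$ gives $0\le g^{\rm b}(\Lambda)\le c-\varepsilon|\Lambda|$. Hence $\mathcal K$ is compact.

Adding a common multiple of $ee^\top$ to all $\Lambda_j$ leaves $\mathcal L$ unchanged. Since $g^{\rm b}(\Lambda^\chi)\ge C^\chi\ge0$, we may take $\Lambda^\chi\in\mathcal K$ for every $\chi$.

Starting from $\Lambda^1=0$, run projected supergradient ascent with $\tau=0$:

$$E^t=S(\pi_{\Lambda^t})-S^f,\qquad\Lambda^{t+1}=\operatorname{Proj}_{\mathcal K}\big(\Lambda^t+E^t/\sqrt r\big),\qquad t\in[r].$$

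The gains (2) are bounded on $\mathcal K$, so $|E^t|\le c$. As in [12], non-expansiveness of the projection gives, for $\Lambda\in\mathcal K$,

$$\langle E^t,\Lambda-\Lambda^t\rangle\le\frac{\sqrt r}{2}\big(|\Lambda^t-\Lambda|^2-|\Lambda^{t+1}-\Lambda|^2\big)+\frac{|E^t|^2}{2\sqrt r}.$$

The sum over $t$ is at most $c\sqrt r$.

Draw $t$ uniformly from $[r]$ using $\rho_1$. Let $\chi$ record $t$ and the destination that $\pi_{\Lambda^t}$ assigns to $\mathbf x_0$, discarding null cells. Running $\pi_{\Lambda^t}$ for the drawn $t$ is a $\chi$-policy. Therefore

$$C_0^\star\le C^\chi\le\frac1r\sum_t\mathcal L(\pi_{\Lambda^t},\Lambda^\chi)=\frac1r\sum_t\big[g_0(\Lambda^t)+\langle E^t,\Lambda^\chi-\Lambda^t\rangle\big]\le C_0^\star+\frac c{\sqrt r}.\qquad∎$$

When $\chi$ is the initial GMM component, the data of (9) are available in closed form. Part (b) needs the moments of $\mathbf x_0$ over cells bounded by quadrics, which in general requires numerical integration.

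Now let $\mathbf x_0$ and the disturbances be GMMs. A *pairwise policy*, as in [1], samples the initial component $i$ from its posterior and then samples a destination $j$ using only $i$. It applies an affine state feedback indexed by $(i,j,J_k)$ that attains $(\mu_j^f,\Sigma_j^f)$ conditionally on each pair used. Let $C^{\rm pair}$ be its cost when the true labels are supplied. The variant that redraws the pair at every step has the same cost [1], [5].

Let $C^{\rm pool}$ be the infimal cost when only the overall mean and covariance of the target are prescribed.

**Proposition 3.** *Let Assumptions 1 and 2 hold, with GMM initial state and disturbances and a regular target.*

*(a) If $\chi$ is the initial component, then $C_T^\star\le\dots\le C_0^\star\le C^\chi\le C^{\rm pair}$ for every feasible pairwise policy.*

*(b) If that policy sends mass from one initial component to two terminal components with different $(\mu_j^f,\Sigma_j^f)$, then $C_0^\star<C^{\rm pair}$. This always occurs when the $(\mu_j^f,\Sigma_j^f)$ take more than $N_0$ distinct values.*

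*(c) If $\tau<T$ and $G_\tau$ has full row rank, then $C_{\tau+1}^\star<C_\tau^\star$ unless $C_\tau^\star=C^{\rm pool}$.*

*Proof.* (a) The policy classes are nested.

(b) Suppose $C^{\rm pair}=C_0^\star$. By Proposition 1(c), the terminal state of the pairwise policy is a fixed function of $(\mathbf x_0,\mathbf w_{0:T-1})$. The law of these variables given $(i,j)$ does not depend on $j$. The two terminal components would then have equal means and covariances, a contradiction. The last claim is the pigeonhole principle.

(c) Suppose $C_{\tau+1}^\star=C_\tau^\star$. Take an optimal $\tau$-policy and a maximizer $\Lambda$ of $g_{\tau+1}$. The residuals in (8) for deadline $\tau+1$ vanish, so

$$W_{D,\tau}(\mathbf y_\tau)\le\mathbf u_\tau^\top R_\tau\mathbf u_\tau+V_{D,\tau+1}(\mathbf x_{\tau+1})=W_\tau(\mathbf y_\tau)=\min_jW_{j,\tau}(\mathbf y_\tau).$$

Each event $\{D=j\}$ belongs to $\mathcal F_\tau$ and has positive probability. Given this event, $\mathbf y_\tau$ has an everywhere positive density. Hence all $W_{j,\tau}$ coincide, and by Lemma 1(b) so do all $\Lambda_j$.

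It follows that $\mathcal L(\pi,\Lambda)=C(\pi)$ for every policy with the correct overall mean and covariance. Thus $C_{\tau+1}^\star=g_{\tau+1}(\Lambda)\le C^{\rm pool}\le C_\tau^\star$, and all these values are equal. ∎

The per-pair constraints of [1] can also be retained. Under the hypotheses of [1], apply Proposition 1 to each pair with $N_f=1$ and $\tau=0$. The resulting affine law meets those constraints exactly, at no greater cost, and without knowing $J_k$.

## IV. Terminal Moment Reachability Under Noise Preview

Let $\Phi_k=A_{T-1}\cdots A_{k+1}$, with $\Phi_{T-1}=I$. The inputs from step $k$ onward move $\mathbf x_T$ within

$$\mathcal R_k=\sum_{t=k}^{T-1}\operatorname{range}(\Phi_tB_t),\qquad\mathcal R_0\supseteq\dots\supseteq\mathcal R_T=\{0\}.$$

Let the columns of $Z_k$ be a basis of $\mathcal R_k^\perp$. Put $\boldsymbol\omega_k=\Phi_kG_k(\mathbf w_k-\mathbb E\mathbf w_k)$ and $\Xi_k=\sum_{t=k}^{T-1}\operatorname{Cov}(\boldsymbol\omega_t)$. The next criterion is that of [3, Thm. 3], shifted by one step for preview and applied to each component.

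**Proposition 4.** *Let Assumption 1 hold and let $\mathcal R_{\max(\tau-1,0)}=\mathbb R^n$. Problem 1 is feasible if and only if*

$$Z_k^\top(\Sigma_j^f-\Xi_k)Z_k\succeq0 \tag{11}$$

*for all $j\in[N_f]$ and all $k\in\mathbb Z_{0:T}$ with $\mathcal R_k\neq\mathbb R^n$. If these inequalities are strict, the target is regular.*

*Proof.* If $\mathcal R_k\ne\mathbb R^n$, then $k\ge\tau$, so $D$ is $\mathcal F_k$-measurable. The vector $Z_k^\top\mathbf x_T$ is the sum of an $\mathcal F_k$-measurable vector and $\sum_{t\ge k}Z_k^\top\boldsymbol\omega_t$, which is independent of $\mathcal F_k$. Taking covariances given $D=j$ proves necessity.

For sufficiency, draw $D$ blindly with weights $\alpha_j^f$ and condition on $D=j$. The inputs can add to $\mathbf x_T$ any square-integrable, $\mathcal F_{k+1}$-measurable vector in $\mathcal R_k$, and these contributions superpose. Since $\mathcal R_0=\mathbb R^n$, we can realize

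$$\mathbf x_T=\mu_j^f+\boldsymbol\zeta+\sum_kF_k\boldsymbol\omega_k$$

for any centered Gaussian $\boldsymbol\zeta$ generated from the seed, provided $Z_k^\top F_k\boldsymbol\omega_k=Z_k^\top\boldsymbol\omega_k$ almost surely.

We choose the $F_k$ backward so that $\Sigma^{(k)}:=\Sigma_j^f-\sum_{t\ge k}\operatorname{Cov}(F_t\boldsymbol\omega_t)\succeq0$. If $\mathcal R_k=\mathbb R^n$, take $F_k=0$. Otherwise write $\Sigma=\Sigma^{(k+1)}$ and $Z=Z_k$. Nesting of the subspaces and (11) give

$$Z^\top\Sigma Z=Z^\top(\Sigma_j^f-\Xi_{k+1})Z\succeq\operatorname{Cov}(Z^\top\boldsymbol\omega_k).$$

In particular, $Z^\top\boldsymbol\omega_k\in\operatorname{range}(Z^\top\Sigma Z)$ almost surely. So $F_k=\Sigma Z(Z^\top\Sigma Z)^\dagger Z^\top$ meets the proviso, and

$$\operatorname{Cov}(F_k\boldsymbol\omega_k)\preceq\Sigma Z(Z^\top\Sigma Z)^\dagger Z^\top\Sigma\preceq\Sigma.$$

Taking $\operatorname{Cov}(\boldsymbol\zeta)=\Sigma^{(0)}$ attains the target. The policy is blind and strictness of (11) is an open condition, which proves the last claim. ∎

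For time-invariant data, (11) is the necessary condition of [1, Prop. 3] with its term $P_q$ deleted. That term comes from using only the label of the previewed disturbance.

The hypotheses of [1], which include controllability and strict feasibility of every pairwise SDP, make (11) strict. A strictly feasible point of such an SDP is realized by a label-indexed affine law plus fresh input noise with positive definite covariance at each step. State feedback preserves controllability along every label history, so this noise adds a positive definite term to the terminal covariance. Without it, the terminal covariance still satisfies (11) by necessity. Thus Propositions 1–3 apply to every instance covered by [1, Prop. 1].

For a double integrator with $T\ge2$, Proposition 4 covers every deadline $\tau\le T-1$. The remaining deadline is hard.

**Proposition 5.** *Deciding feasibility of Problem 1 with $\tau=T$ from rational data is NP-hard. This holds for double integrators of variable dimension with $T=2$, $N_f=2$, a standard Gaussian initial state, GMM noise, and positive definite target covariances.*

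*Proof.* It is NP-hard to decide whether a rational matrix $\Psi$ belongs to the cut polytope $\mathcal C_d=\operatorname{conv}\{\sigma\sigma^\top:\sigma\in\{\pm1\}^d\}$ [13], [14]. We may assume that $\Psi\succeq0$ has unit diagonal, so $\Psi\preceq dI$.

If $\Psi\notin\mathcal C_d$, it violates a facet inequality whose integer coefficients have polynomial length, by Cramer's rule. Its distance from $\mathcal C_d$ in the maximum entry norm is then at least $2^{-q}$, where $q$ is a fixed polynomial in the input length. Set $\epsilon=4^{-q}/(200d)$.

Take positions and velocities in $\mathbb R^{2d}$, with

$$\mathbf p_{k+1}=\mathbf p_k+\mathbf v_k+(0,\mathbf w_k),\qquad\mathbf v_{k+1}=\mathbf v_k+\mathbf u_k.$$

Let $\mathbf w_k$ be the equal-weight mixture of $\mathcal N(\varsigma d\,e_l,\epsilon^2I)$ over $l\in[d]$ and $\varsigma=\pm1$, where $e_l$ are the unit vectors of $\mathbb R^d$. It has mean zero and covariance $(d+\epsilon^2)I$.

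Index the destinations by $s=\pm1$. Both have weight $1/2$ and mean zero. The terminal velocity is to have identity covariance and be uncorrelated with the position, whose covariance is to be

$$\begin{bmatrix}\Psi+\epsilon I&s\Psi\\s\Psi&(d+\epsilon^2)I\end{bmatrix}.$$

This matrix is positive definite because $\Psi^2\preceq d\Psi$.

We have $\mathbf p_2=(\boldsymbol\xi,\boldsymbol\xi'+\mathbf w_1)$, where $\mathbf u_0$ can make $(\boldsymbol\xi,\boldsymbol\xi')=\mathbf p_1+\mathbf v_1$ any square-integrable $\mathcal F_1$-measurable vector. The input $\mathbf u_1$ sets $\mathbf v_2$ freely.

Suppose $\Psi\in\mathcal C_d$. From the seed, draw a symmetrically distributed $\boldsymbol\sigma\in\{\pm1\}^d$ with $\mathbb E\boldsymbol\sigma\boldsymbol\sigma^\top=\Psi$, and independent standard Gaussians $\mathbf z$ and $\mathbf v_2$. Set $\boldsymbol\xi=\boldsymbol\sigma+\sqrt\epsilon\,\mathbf z$ and $\boldsymbol\xi'=0$. When $J_1=(l,\varsigma)$, set $D=\varsigma\boldsymbol\sigma_l$.

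Then $\mathbb E[D\boldsymbol\xi\mathbf w_1^\top]=\Psi$. The remaining $D$-weighted moments of degree at most two vanish, by symmetry of $\varsigma$ and $\boldsymbol\sigma$. Since $\mathbb E[f\mid D=s]=\mathbb Ef+s\,\mathbb E[Df]$, the target is attained.

Conversely, suppose the target is attained. The vector $\boldsymbol\xi'$ is independent of $\mathbf w_1$, and $\boldsymbol\xi'+\mathbf w_1$ has the mean and covariance of $\mathbf w_1$. Hence $\boldsymbol\xi'=0$ almost surely. Put $\boldsymbol\eta=\mathbb E[D\mathbf w_1\mid\mathcal F_1]$. Then

$$|\boldsymbol\eta_l|\le\mathbb E|\mathbf w_{1,l}|\le1+\epsilon,\qquad\mathbb E\boldsymbol\xi\boldsymbol\eta^\top=\Psi,\qquad\mathbb E\boldsymbol\xi\boldsymbol\xi^\top=\Psi+\epsilon I.$$

Therefore

$$0\le\mathbb E|\boldsymbol\eta-\boldsymbol\xi|^2=\mathbb E|\boldsymbol\eta|^2-d+d\epsilon\le4d\epsilon.$$

Let $\boldsymbol\sigma$ be the vector of signs of $\boldsymbol\eta$, with $\operatorname{sign}0=1$. For $|t|\le1+\epsilon$ we have $(1-|t|)^2\le1-t^2+4\epsilon$. Together with $\mathbb E|\boldsymbol\eta|^2\ge d-d\epsilon$, this gives $\mathbb E|\boldsymbol\sigma-\boldsymbol\eta|^2\le5d\epsilon$. Hence $\|\boldsymbol\sigma-\boldsymbol\xi\|_{L^2}\le5\sqrt{d\epsilon}$.

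By the Cauchy–Schwarz inequality, each off-diagonal entry of $\mathbb E\boldsymbol\sigma\boldsymbol\sigma^\top\in\mathcal C_d$ differs from that of $\Psi$ by at most $5(1+\sqrt2)\sqrt{d\epsilon}<2^{-q}$. The diagonals agree. By the choice of $q$, $\Psi\in\mathcal C_d$. ∎

## V. Analytical Example

Consider the scalar system $\mathbf x_1=\mathbf x_0+\mathbf u_0+\mathbf w_0$ with cost $\mathbb E\mathbf u_0^2$. Let $\mathbf x_0\sim\mathcal N(0,0.64)$, and let $\mathbf w_0$ be the equal mixture of $\mathcal N(\pm1,0.36)$. The two terminal components have equal weights, means $\pm\mu$, and variance $\sigma^2>0$. Here the noise is matched and $Q_0=0$, unlike in the standing assumptions of [1], but the pairwise synthesis is still defined.

A pairwise policy sees $\mathbf x_0$ and the component mean of $\mathbf w_0$, whose sum has variance $1.64$. It cannot act on the remaining variance $0.36$, so it is infeasible for $\sigma<0.6$. Otherwise, the triangle inequality for standard deviations shows that its least cost is

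$$C^{\rm pair}=\mu^2+\big(\sqrt{\sigma^2-0.36}-\sqrt{1.64}\big)^2,$$

attained by an input affine in that sum.

Let $\bar m=\mathbb E|\mathbf y_0|\approx1.1666$ and $\bar s=(2-\bar m^2)^{1/2}\approx0.7994$. Put $a=\sigma/\bar s$ and $b=\mu-a\bar m$, and suppose $b\ge0$. The multipliers defined by $V_{\pm,1}(x)=(x\mp b)^2/a-x^2$ give $H_{\pm,0}=1/a>0$ and $W_{\pm,0}(y)=(1-a)y^2\mp2by$. The policy

$$D=\operatorname{sign}\mathbf y_0,\qquad\mathbf u_0=(a-1)\mathbf y_0+b\operatorname{sign}\mathbf y_0$$

meets the target and has zero residuals in (8). It is therefore optimal, with $C_1^\star=(\mu-\bar m)^2+(\sigma-\bar s)^2$.

| $(\mu,\sigma)$ | Pairwise synthesis with true labels | Optimum $C_1^\star$ |
|---|---|---|
| $(2,\ 1)$ | $4.231$ | $0.735$ |
| $(2,\ 0.5)$ | infeasible | $0.784$ |
| $(\bar m,\ \bar s)$ | $1.927$ | $0$ |

The last row shows that the pairwise cost is not bounded by any constant multiple of the optimum of Problem 1.

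## VI. Conclusion

For invertible dynamics, an initial density, and relatively interior targets, steering to prescribed mixture moments under noise preview has a unique optimal input among all causal policies. That input is deterministic and requires no estimate of the disturbance label. For regular targets and a destination chosen at the start, lossless SDPs approach the optimal cost while matching the moments exactly. Leaving the destination open can lower the cost further, but it makes feasibility NP-hard. The optimality results do not cover targets on the relative boundary of the attainable set, or constraints on the shapes of the components.
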